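# A Short Proof of the Optimal Policy for Relatively-Secure Steganography in the Binary-State Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A steganographic encoder can embed more bits per token if it may deviate from its language model. Huang, Tian, Narayanan, and Zheng formulated this trade-off as a constrained Markov decision process and characterized the optimal policy for the binary-state model. Their proof reduces the problem to a convex program and checks the Karush–Kuhn–Tucker conditions case by case. We give a short, elementary proof of the full characterization. A change of origin in each state turns the dynamics into two conservation laws, and the budget confines the two remaining free quantities to a rectangle. One tangent-line inequality then shows that a single water-filling rule is optimal, wherever the transition probabilities lie. The argument also gives uniqueness among all randomized, history-dependent policies.

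**Index Terms.** Linguistic steganography, constrained Markov decision processes, entropy maximization, water-filling.

## I. Introduction

In the prisoners' problem [2], Alice wants to send Bob a secret inside a message that looks innocent to an observer, Eve. When the carrier is text, Alice can let her encrypted bits select tokens from the distributions supplied by a large language model (LLM), for instance through arithmetic coding [3]. The entropy of those distributions determines how many bits she can embed.

If some deviation from the model is tolerated [4], Alice can spend it on raising the entropy. This was studied for one token at a time in [5]. Since each token also affects later distributions, Huang, Tian, Narayanan, and Zheng [1] posed the problem as a constrained Markov decision process (CMDP) [6] with a total variation budget. Their main result [1, Theorems 2 and 3] gives the optimal policy of the binary-state model at every budget. The state with lower entropy is adjusted first, then both states are adjusted, and finally both become uniform.

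The only earlier proof we know is the one in [1]. It first reduces the problem to deterministic policies and then to a convex program. It next adds slack variables and eleven multipliers, and treats eight separate primal–dual assignments. The remaining configurations are handled by analogy or by relabeling. A further argument, based on implicit differentiation, shows that the equations of the middle regime have exactly one solution.

In this work, we prove the same result from one inequality. We measure the action in each state from its own origin, with the two origins a distance $1/\gamma$ apart, where $\gamma$ is the discount factor. The mean of the shifted action is then the same for every policy, and optimality reduces to checking two signs. For a water-filling policy, one sign is that of a sum of nonnegative numbers, and the other is the water-filling rule itself. Uniqueness of the optimum then replaces the implicit differentiation. We also prove that the threshold between the first two regimes is well defined, which [1] uses without a separate argument.

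Several ingredients are known. The regimes, the formulas, and the functions $\Phi_\pm$ are due to [1]. Our quantities $\alpha$ and $\beta$ are constant multiples of the combinations $z_0+z_1$ and $z_1-z_0$ in its dual feasibility checks. Averaging a tangent bound for the entropy over an occupancy measure is standard for regularized decision processes [7], [8]. Proving a policy optimal for whatever budget it uses, and matching the budget afterward, follows Everett [9]. Water-filling for the entropy of a single distribution in a total variation ball appears in [10], [11]. Our contribution is the change of origin and the uniform argument it allows. The proof uses no result from these references.

## II. Preliminaries

In the binary-state language model, the tokens are $0$ and $1$, and the state is the most recent token. In state $s$, the model emits token $0$ with probability $p_s$. As in [1], we assume $0<p_0,p_1<1$.

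If the encoder uses probability $x$ in place of $p_s$, its deviation is the unnormalized total variation $2|x-p_s|$. Its embedding efficiency is the binary entropy
$$H(x)=-x\log x-(1-x)\log(1-x),$$
with logarithms to base 2. On $(0,1)$ we have $H'(x)=\log\frac{1-x}{x}$ and $H''(x)<0$. Thus $H$ lies strictly below each of its tangent lines, except at the point of contact.

## III. Problem Formulation

### A. State Space, Action Space, and Policies

At time $t$, a policy selects an action $A_t\in[0,1]$, possibly at random and using the whole history. The next state $S_{t+1}$ is then $0$ with probability $A_t$. Fix $\gamma\in(0,1)$ and any initial distribution, and put $\delta=(1-\gamma)\Pr(S_0=0)$.

Let $(S,A)$ be the state and action at an independent random time that equals $t\ge0$ with probability $(1-\gamma)\gamma^t$. Its law is the discounted occupancy measure. Write $d_s=\Pr(S=s)$. Since $\Pr(S_{t+1}=0)=\mathbb E[A_t]$, every policy satisfies
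$$d_0=\delta+\gamma\,\mathbb E[A]. \tag{1}$$

### B. CMDP Formulation

For a budget $b\ge0$, the problem is
$$\mathbf P:\qquad \text{maximize } R=\mathbb E[H(A)]\quad\text{subject to}\quad C=2\,\mathbb E|A-p_S|\le b .$$

A pair $a=(a_0,a_1)\in(0,1)^2$ denotes the policy $A_t=a_{S_t}$. For this policy, (1) gives
$$d_0=\frac{\delta+\gamma a_1}{1-\gamma a_0+\gamma a_1},\qquad d_1=\frac{1-\delta-\gamma a_0}{1-\gamma a_0+\gamma a_1},\qquad C(a)=2\sum_s d_s|a_s-p_s|. \tag{2}$$
We call $a$ the *unique optimal policy* if it is optimal and every optimal policy has $A=a_S$ almost surely. Both $d_s$ in (2) are positive, so at most one pair has this property at a given budget.

The only property of a competing policy that we use is (1). Our solution therefore applies to the occupancy measure problem P1 of [1] for this model. It also applies to the problem P3-(2,1) there, which restricts $A$ to be a function of $S$.

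### C. Reduction to a Sign Test

Define
$$K=\frac{1-\gamma p_0+\gamma p_1}{2\gamma}>0,\qquad c_s=p_s+(-1)^sK=\frac{p_0+p_1}{2}+\frac{(-1)^s}{2\gamma}. \tag{3}$$
The points $c_0$ and $c_1$ are the two origins, and $c_0-c_1=1/\gamma$. Let $\phi_s(x)$ be the value at $c_s$ of the tangent to $H$ at $x$:
$$\phi_s(x)=H(x)+H'(x)(c_s-x)=c_s\log\frac{1-x}{x}-\log(1-x). \tag{4}$$

**Lemma 1.** *For $a\in(0,1)^2$, put $\alpha=\phi_0(a_0)-\phi_1(a_1)$ and $\beta=H'(a_0)-H'(a_1)$. Suppose that*
$$\alpha\,(a_s-p_s)\ge0\quad\text{and}\quad(-1)^s\beta\,(a_s-p_s)\ge0,\qquad s=0,1. \tag{5}$$
*Then $a$ is the unique optimal policy for the budget $b=C(a)$.*

The proof is in Appendix A.

## IV. Optimal Policy for the Binary First-Order CMDP

### A. Solution Regimes for $\mathbf P$

Let $\mathcal I_s$ be the closed interval between $p_s$ and $\frac12$. Let $\sigma_s\in\{+1,-1\}$ be the sign of $\frac12-p_s$, with either choice allowed when $p_s=\frac12$. The states are on the *same side* if $\sigma_0=\sigma_1$, and on *opposite sides* otherwise.

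Let $j$ be the state whose $p_s$ is farther from $\frac12$, with $j=1$ in a tie, and let $i=1-j$.

**Definition 1.** A pair $a\in\mathcal I_0\times\mathcal I_1$ is *balanced* if $a_0=a_1$ in the same-side case, or if $\phi_0(a_0)=\phi_1(a_1)$ in the opposite-side case.

There are three regimes. In Regime I only state $j$ is adjusted, in Regime II the policy is balanced, and in Regime III it is uniform.

### B. Solution to $\mathbf P$

Put $D_0=\delta+\gamma p_1$ and $D_1=1-\delta-\gamma p_0$, and define
$$\eta_0(b)=\frac{p_0D_0+\sigma_0\frac b2(1+\gamma p_1)}{D_0+\sigma_0\gamma\frac b2},\qquad \eta_1(b)=\frac{p_1D_1+\sigma_1\frac b2(1-\gamma p_0)}{D_1-\sigma_1\gamma\frac b2}.$$

**Theorem 1** (cf. [1, Theorems 2 and 3]). *Exactly one balanced pair has $a_i=p_i$. Let $\psi$ be its coordinate $a_j$, and put*
$$b_1=\frac{2D_j\,|\psi-p_j|}{1+(-1)^j\gamma(p_i-\psi)},\qquad b_2=\Big(\delta+\frac\gamma2\Big)|1-2p_0|+\Big(1-\delta-\frac\gamma2\Big)|1-2p_1|. \tag{6}$$
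*Then $0\le b_1\le b_2$, and for every $b\ge0$ the problem $\mathbf P$ has a unique optimal policy:*

1. *Regime I, $b\in[0,b_1)$: $a_i=p_i$ and $a_j=\eta_j(b)$.*
2. *Regime II, $b\in[b_1,b_2]$: exactly one balanced pair has $C(a)=b$, and this pair is the optimal policy.*
3. *Regime III, $b\in[b_2,\infty)$: $a_0=a_1=\frac12$.*

*In the same-side case, $\psi=p_i$, $b_1=2D_j|p_0-p_1|$, and the policy in Regime II is*
$$a_0=a_1=\frac{\delta p_0+(1-\delta)p_1+\sigma_0\frac b2}{1-\gamma p_0+\gamma p_1}. \tag{7}$$

The proof is in Appendix B. In the notation of [1], our $p_s$, $a_s$, and $\delta$ are $p_{s,0}$, $a_{s,0}$, and $\mathbf d_0^\gamma$, and
$$\eta_0=\eta_0^{-\sigma_0},\qquad \eta_1=\eta_1^{\sigma_1},\qquad 2\gamma\phi_0=\Phi_+,\qquad 2\gamma\phi_1=\Phi_-.$$

- The choice $\sigma_0=\sigma_1=-1$ gives Theorem 2 of [1]. The choice $\sigma_0=\sigma_1=+1$ gives its relabeled version.
- The choice $\sigma_0=-\sigma_1$ gives both configurations of Theorem 3 of [1], with $\diamond=\sigma_1$ and $\psi_j=\psi$. The function $m^\diamond$ there equals $C/2$ on $\mathcal I_0\times\mathcal I_1$. Hence Regime II includes the statement that the set $S_b^\diamond$ is a singleton.

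### C. Numerical Examples

Take $\gamma=\frac12$ and a uniform initial state. For $(p_0,p_1)=(0.7,0.9)$, state 1 is adjusted alone until $a_1=0.7$, which happens at $b_1=0.16$. After that, $a_0=a_1=(0.85-b/2)/1.1$ until $b_2=0.6$.

For $(p_0,p_1)=(0.3,0.9)$, the two states have the same entropies as before. Now $\psi\approx0.731$, $b_1\approx0.167$, and $b_2=0.6$. Thus state 0 starts to move before the two entropies become equal.

## V. Conclusion

The optimal policy of the binary-state model follows one water-filling rule for the tangents to the entropy curve. For states on the same side of $\frac12$, the rule equalizes the slopes of the tangents. For states on opposite sides, it equalizes their values at $c_0$ and $c_1$, which explains the functions $\Phi_\pm$ of [1]. The argument relies on there being two states, and we do not treat the partial and numerical results of [1] for larger models.

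## AI Use Disclosure

This manuscript, including its proofs, was prepared by Claude (Anthropic).

## Appendix A. Proof of Lemma 1

Fix $a$, and consider any competing policy. Below, "const" denotes a quantity that does not depend on the competitor. Put $\mu_s=\mathbb E[(A-c_s)\mathbf 1\{S=s\}]$. By (1) and $c_0-c_1=1/\gamma$, we have two conservation laws:
$$d_0+d_1=1,\qquad \mu_0+\mu_1=\mathbb E[A]-c_1-\frac{d_0}{\gamma}=-c_1-\frac\delta\gamma .$$
Since $A-p_S=A-c_S+(-1)^SK$, they give
$$\begin{aligned}
U&:=\mathbb E[A-p_S]=\mu_0+\mu_1+K(d_0-d_1)=2Kd_0+\text{const},\\
V&:=\mathbb E[(-1)^S(A-p_S)]=\mu_0-\mu_1+K=2\mu_0+\text{const}.
\end{aligned}$$

The tangent to $H$ at $a_s$ is the line $x\mapsto\phi_s(a_s)+H'(a_s)(x-c_s)$. Bounding $H(A)$ by the tangent at $a_S$ and taking expectations, we obtain
$$\begin{aligned}
R&\le\sum_s\big(\phi_s(a_s)\,d_s+H'(a_s)\,\mu_s\big)\\
&=\alpha d_0+\beta\mu_0+\text{const}=\frac{\alpha}{2K}\,U+\frac\beta2\,V+\text{const},
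\end{aligned}\tag{8}$$
with equality if and only if $A=a_S$ almost surely.

Every feasible policy lies in the rectangle $|U|\le b/2$, $|V|\le b/2$. By (5), the policy $a$ has $\alpha U=|\alpha|\,b/2$ and $\beta V=|\beta|\,b/2$. It therefore maximizes the right side of (8) over feasible policies. It is also the only policy with equality in (8), so it is the unique optimal policy. ∎

## Appendix B. Proof of Theorem 1

### 1) Water-filling policies are optimal

By (3), the interval $(c_1,c_0)$ has center $(p_0+p_1)/2$ and radius greater than $\frac12$. It thus contains $p_0$, $p_1$, and $\frac12$. Since $\phi_s'(x)=H''(x)(c_s-x)$, the function $(-1)^s(\phi_s-1)$ is strictly decreasing on $\mathcal I_s$, and it vanishes at $\frac12$. The same is true of $H'$. Hence
$$f_s=\sigma_s(-1)^s(\phi_s-1)\qquad\text{and}\qquad g_s=\sigma_sH'$$
both increase continuously and strictly from $0$ as $x$ moves from $\frac12$ to $p_s$. With $\rho=\sigma_0\sigma_1$, the definitions of $\alpha$ and $\beta$ read
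$$\begin{aligned}
\sigma_s\alpha&=f_s(a_s)+\rho\,f_{1-s}(a_{1-s}),\\
\sigma_s(-1)^s\beta&=g_s(a_s)-\rho\,g_{1-s}(a_{1-s}).
\end{aligned}\tag{9}$$

Define the *height* function by $h_s=g_s$ if $\rho=1$ and $h_s=f_s$ if $\rho=-1$. Let $w_s=h_s(p_s)$ be the initial height of state $s$. For a level $w\ge0$, define $a(w)\in\mathcal I_0\times\mathcal I_1$ by the water-filling rule
$$h_s\big(a_s(w)\big)=\min\{w,w_s\},\qquad s=0,1. \tag{10}$$

We check (5) for $a=a(w)$. If $a_s=p_s$, there is nothing to check for that $s$. Otherwise $a_s-p_s$ has sign $\sigma_s$, so we need both lines of (9) to be nonnegative. One line is a sum of nonnegative terms. The other equals
$$h_s(a_s)-h_{1-s}(a_{1-s})=w-\min\{w,w_{1-s}\}\ge0.$$
By Lemma 1, $a(w)$ is the unique optimal policy for the budget $B(w):=C(a(w))$.

### 2) The state farther from $\frac12$ starts higher

We claim that $w_j\ge w_i$. Put $t_s=\max\{p_s,1-p_s\}$, so that $t_j\ge t_i$. If $\rho=1$, the claim follows from $w_s=\log\frac{t_s}{1-t_s}$.

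If $\rho=-1$, then $\sigma_s(-1)^s=\sigma_0$ for both $s$. Since $\phi_s(p_s)=H(p_s)+(-1)^sKH'(p_s)$, we get $w_s=G(t_s)$, where
$$G(t)=K\log\frac{t}{1-t}+\sigma_0\big(H(t)-1\big),\qquad (\ln2)\,G'(t)=\frac{K}{t(1-t)}-\sigma_0\ln\frac{t}{1-t}.$$
If $\sigma_0=-1$, then $G'>0$ on $[\frac12,1)$. If $\sigma_0=+1$, then $p_0\le p_1$, so $K>\frac12$. With $r=t/(1-t)$ we then have $\frac{K}{t(1-t)}>\frac r2\ge\ln r$, and again $G'>0$. This proves the claim.

### 3) Reading off the regimes

By (2) and (10), $B$ is continuous on $[0,w_j]$. It is also injective there. Indeed, $B(w)=B(w')$ forces $a(w)=a(w')$ by uniqueness of the optimal policy, and $w=h_j(a_j(w))$ then gives $w=w'$.

The endpoints are $a(w_j)=(p_0,p_1)$, of cost $0$, and $a(0)=(\frac12,\frac12)$, of cost $b_2$ by (2). Thus $B$ is a decreasing bijection from $[0,w_j]$ onto $[0,b_2]$.

By (9), a pair is balanced exactly when $h_0(a_0)=h_1(a_1)$. The balanced pairs are therefore the pairs $a(w)$ with $0\le w\le w_i$. Among them, only $a(w_i)$ has $a_i=p_i$. Hence $\psi$ exists and is unique, and (2) gives $B(w_i)=b_1$. In particular, $0\le b_1\le b_2$.

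*Regime I.* If $b\in[0,b_1)$, then $b=B(w)$ with $w>w_i$, so $a_i=p_i$. By (2), the equation $C(a)=b$ becomes
$$D_j(a_j-p_j)=\sigma_j\tfrac b2\,(1-\gamma a_0+\gamma a_1).$$
This is linear in $a_j$. Since $\sigma_j\frac b2=d_j(a_j-p_j)$, the coefficient of $a_j$ is
$$D_j+(-1)^j\sigma_j\gamma\tfrac b2=d_j(1-\gamma p_0+\gamma p_1)>0.$$
Solving gives $a_j=\eta_j(b)$.

*Regime II.* The map $B$ takes $[0,w_i]$ bijectively onto $[b_1,b_2]$. So each $b$ in this range is the cost of exactly one balanced pair, which is the unique optimal policy. In the same-side case, balance means $a_0=a_1=x$. Then $\psi=p_i$ and $d_0=\delta+\gamma x$, and $C(a)=b$ reads
$$x-p_1-(p_0-p_1)(\delta+\gamma x)=\sigma_0\tfrac b2 .$$
This is (7).

*Regime III.* If $b\ge b_2$, the pair $(\frac12,\frac12)$ is feasible. Every policy has $R\le1$, with equality if and only if $A=\frac12$ almost surely. Hence this pair is the unique optimal policy. ∎
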